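# The Price of Isolation: Designing Decoupled Inventory Policies from Local Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much is lost when the controllers of a coupled system are designed separately as well as run separately? We study $M$ inventories with independent, bounded demands and convex holding/backlog costs that share a concave ordering cost $c$. Each location knows $c$, $M$ and the time, but not the demands or holding/backlog costs of the others. We determine the best worst-case ratio to the optimal coupled cost in three settings. (i) For finite horizons and time-varying demand, it is exactly $\sup_{z>0}Mc(z)/c(Mz)$. (ii) For long-run average cost and demand that is i.i.d. over time, it is $O(\sqrt M)$, and $O(\sqrt{\min\{M,h/l\}})$ if $lz\le c(z)\le hz$. The first order is tight for every $c$ with a fixed charge, and the second for some $c$ in every sector. (iii) If, in setting (ii), $c$ is a fixed charge plus a linear cost and the holding/backlog costs are linear, it is $\Theta(M^{1/3})$. The upper bounds in (ii) and (iii) use periodic $(s,S)$ policies and have explicit but large constants.

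## I. Introduction

The rooms of a cold storage facility share compressors that are most efficient at high load, yet each room usually has its own controller. John, Shah, Preiss, Alizadeh and Marden [1] model this as an inventory system whose $M$ locations are coupled by the cost of their total order. They show that decoupled base-stock policies lose at most a factor $h/l$ when the cost per unit lies between $l$ and $h$. For affine costs, they show that decoupled $(s,S)$ policies lose at most a factor $M$.

The policies in their proofs have a further property: each is computed from the data of one location. Their first theorem says that, among stationary base-stock policies, this is as good as optimizing jointly. The property is useful, because a room can be emptied or refilled without retuning the others. It raises a question. *Among all ways of designing each location's policy from its own data, which is best, and how much does it lose?*

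Control design with limited model information was studied for linear-quadratic systems by Langbort and Delvenne [2] and by Farokhi, Langbort and Johansson [3], in the spirit of [4]. We use their competitive ratio. In inventory theory, power-of-two intervals [5] and periodic review policies [6], [7] synchronize orders, but their parameters are computed from the data of all items. In replenishment games [8], [9], each retailer responds to the strategies of the others. Hu [10] obtains constant factors for distribution systems in which retailers plan separately, but there a stock-holding warehouse plans against aggregate demand. To our knowledge, the bounds of [1] are the best available for locally designed policies in the present model, and no lower bound covering all such designs was known.

We assume economies of scale, meaning a concave ordering cost, and obtain three results.

(i) Theorem 1 gives the exact ratio over finite horizons with time-varying demand, for every concave cost. Acting as if alone is optimal. For affine costs, no local design improves on the factor $M$ of [1] in this setting.

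(ii) Theorem 2 treats long-run average cost with demand that is i.i.d. over time. A different local design reduces the factors $M$ and $h/l$ to the order of their square roots. No local design achieves a smaller order in the worst case.

(iii) Theorem 4 keeps the setting of (ii) and takes affine ordering costs and linear holding/backlog costs. The ratio is then of order $M^{1/3}$.

Our upper bounds compare against all coupled policies. Our lower bounds hold even against decoupled $(s,S)$ policies that are designed jointly, so the loss in those examples comes from separate design alone. The results identify growth rates: with our unoptimized constants, the bounds in (ii) and (iii) are numerically smaller than those of [1] only for very large $M$ or $h/l$.

## II. Local Design Problem

We use the model of [1]. The inventory levels $x_k\in\mathbb R^M$ evolve as
$$x_{k+1}=x_k+u_k-w_k,$$
where $u_k\ge0$ is the order. The demands $w_k^i$ are nonnegative, bounded, and independent over locations $i$ and stages $k$. With $Z_k=\sum_iu_k^i$, the cost of a policy $\pi$ in the problem $P=(c,r,W)$ is
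$$J_\pi(x_0\mid P)=\frac1N\sum_{k=0}^{N-1}\mathbb E\Big[c(Z_k)+\sum_{i=1}^Mr^i(x_{k+1}^i)\Big].$$
Here $W$ specifies the demand laws and the horizon $N$. For an infinite horizon we take the limit superior. Each $r^i\ge0$ is finite, convex and radially unbounded. We write $J_*$ for the infimum over all nonanticipative policies, which may be coupled, randomized and history dependent.

Throughout, $c$ is concave, nondecreasing and not identically zero, with $c(0)=0$. Thus $c$ is subadditive and $c(z)/z$ is nonincreasing. We say that $c$

- has a *fixed charge* if $c(0+)>0$;
- is *sector-bounded* if $lz\le c(z)\le hz$ with $h\ge l>0$;
- is *affine* if $c(z)=K\mathbf 1(z>0)+mz$ with $K>0$ and $m\ge0$.

An $(s,S)$ policy orders up to $S_k$ if $x_k<s_k$ and orders nothing otherwise. As in [1], the thresholds $s_k\le S_k$ may depend on the stage.

**Definition 1.** Fix $c$ and $M$. A *local design* $\Gamma$ assigns to each location $i$ a policy determined by $(i,r^i,W^i,x_0^i)$. This policy may use the stage number, the history of location $i$, and a shared random seed that is independent of the demands.

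The designs in our upper bounds need neither history nor randomness.

**Definition 2.** The *price of isolation* of a class of problems is
$$\inf_\Gamma\ \sup_{r,W,x_0}\ \frac{J_\Gamma(x_0\mid P)}{J_*(x_0\mid P)},$$
where the supremum is over the class and $0/0=1$. We denote it by

- $R_{\rm F}(c,M)$ for all finite-horizon problems;
- $R_{\rm I}(c,M)$ for infinite-horizon problems in which each location's demand is i.i.d. over time;
- $R_{\rm L}(c,M)$ for the subclass of the latter with $r^i(x)=\alpha_ix^++\beta_i(-x)^+$ and $\alpha_i,\beta_i>0$.

### A. Motivating Examples

Let $c(z)=\mathbf 1(z>0)$, let every demand equal one, and let $r^i(x)=2\operatorname{dist}(x,[0,M-1])$. A location acting alone does best by ordering $M$ units whenever its stock reaches zero. From $x_0^i=i-1$, these policies incur the fixed charge at every stage, whereas ordering together costs $1/M$ per stage. A convention about *when* to order removes this loss.

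No convention settles *how often* to order. Suppose instead that a location has $r^i(x)=|x|/M^{2/3}$. If the others have no demand, it should order roughly every $M^{1/3}$ stages. If the others are copies of it, it should order at every stage. It cannot tell which case holds, and Appendix B shows that every compromise loses a factor of order $M^{1/3}$ in one of them.

## III. Design Comparison

### A. Time-Varying Demand

Define
$$\sigma_M(c)=\sup_{z>0}\frac{Mc(z)}{c(Mz)}\in[1,M].$$
This is the largest saving obtained by merging $M$ equal orders. It equals $M$ if $c$ has a fixed charge, and it is at most $h/l$ if $c$ is sector-bounded.

**Theorem 1** (Optimality of acting alone). *We have $R_{\rm F}(c,M)=\sigma_M(c)$. This ratio is attained when each location uses an optimal policy for $P^i=(c,r^i,W^i)$. For infinite-horizon problems with deterministic periodic demands, the price of isolation is at least $\sigma_M(c)/2$.*

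The last statement shows that the loss is not just an effect of a finite horizon. The lower bound uses nested intervals, as in lower bounds for online hitting sets [11].

*Proof.* An isolated location can reproduce its part of any coupled policy by simulating the other locations. By concavity,
$$\sum_ic(u_k^i)\le Mc(Z_k/M)\le\sigma_M(c)\,c(Z_k).$$
Hence $\sum_iJ_*(x_0^i\mid P^i)\le\sigma_M(c)J_*(x_0\mid P)$. Optimal single-location policies exist [1, Sec. II], and by subadditivity their joint cost is at most the left side.

For the lower bound, fix $z>0$ and an integer $j\ge2$, and let $N=j^M$. Draw a stage $\tau$ uniformly. For $0\le i\le M$, split the horizon into consecutive blocks of length $j^i$, and let $I_i$ be the block containing $\tau$. Location $i$ has demand $z$ at the first and last stages of $I_i$ and no other demand. Set
$$x_0^i=z,\qquad r^i(x)=\lambda\operatorname{dist}(x,[0,z]),\qquad\lambda=c(z)/z.$$
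If every location orders $z$ at stage $\tau$, the total cost is $c(Mz)$.

Now take a local design. Suppose location $i$ enters $I_i$ in state $x$ and orders a total of $U$ during $I_i$. It leaves in state $x+U-2z$, so these two states cost at least
$$\lambda(x-z)^++\lambda(2z-x-U)^+\ge\lambda(z-U)^+.$$
(If $x$ is the uncharged initial state, the first term is zero.) Also,
$$\sum_{k\in I_i}c(u_k^i)\ge c(U)\ge\lambda\min\{U,z\}.$$
The two lower bounds add to $c(z)$.

The sets $I_i\setminus I_{i-1}$ are disjoint, so the system's ordering cost is at least $\sum_i\sum_{k\in I_i\setminus I_{i-1}}c(u_k^i)$. Given $I_i$, the block $I_{i-1}$ is uniform among $j$ possibilities and independent of the orders of location $i$. The expected total cost is therefore at least $(1-1/j)Mc(z)$, and some $\tau$ gives at least this much. Let $j\to\infty$ and take the supremum over $z$.

For the infinite horizon, append one stage without demand and repeat the pattern. Ordering $z$ per location at $\tau$ and at the extra stage costs $2c(Mz)$ per repetition. The lower bound applies to every repetition. ∎

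### B. Stationary Demand

When demand is i.i.d. over time, a location can do much better than acting alone.

**Theorem 2** (Square-root law). *Let $\rho=\min\{M,h/l\}$ if $c$ is sector-bounded, and $\rho=M$ otherwise.*

1. *We have $R_{\rm I}(c,M)\le2300\sqrt\rho$. This bound is achieved by a local design that produces $(s,S)$ policies with periodic thresholds.*
2. *If $c$ has a fixed charge, or if $c(z)=\min\{hz,h+lz\}$, then $R_{\rm I}(c,M)\ge\lfloor\sqrt\rho\rfloor/30$.*

If a possibly nonconcave cost $c'$ satisfies $c\le c'\le\lambda c$, the design built for $c$ loses at most a further factor $\lambda$. Thus, for i.i.d. demand and an infinite horizon, the bound $M\max\{K_h/K_l,h/l\}$ for the affine-bounded costs of [1] becomes $O(\sqrt M)\max\{K_h/K_l,h/l\}$.

Part 2 is proved in Appendix B. Part 1 needs some notation and a lower bound on the optimal cost.

*Normalization.* Let $y_k=x_k+u_k$, and let $b_i$ be the minimum of $y\mapsto\mathbb Er^i(y-w_0^i)$. Translate each inventory axis so that the minimum is attained at zero, and write the function as $b_i+g_i(y)$. Then $g_i\ge0$ is convex and radially unbounded, and $g_i(0)=0$. Put $\bar J_\pi=J_\pi-\sum_ib_i$, which is the average of $\mathbb E[c(Z_k)+\sum_ig_i(y_k^i)]$.

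A location with no demand simply orders up to zero once. This minimizes its holding/backlog cost at every stage and adds no long-run ordering cost. We discard such locations and assume $d_i=\mathbb Ew_0^i>0$. The proofs use $M$ only as an upper bound on the number that remain.

We will use the fact that
$$c(z)\ge lz\ \text{ for all }z\quad\Longrightarrow\quad\bar J_*\ge l\sum_id_i.\tag{1}$$
Indeed, under a policy of finite cost, $\sum_i\mathbb Eg_i(y_k^i)$ is bounded along an infinite sequence of stages, and hence so is $\sum_i\mathbb E|y_k^i|$. The expected amount ordered by location $i$ through stage $k$ is $\mathbb Ey_k^i-x_0^i+kd_i$, which gives (1).

*Buffers.* Fix a location and drop its index. Let $D_T$ be its demand over $T$ stages, and write $\wedge$ for minimum. For $\Delta\in[0,\infty]$, define
$$A_T(\Delta)=T\min_{S\ge0}\Big\{g(S)+\mathbb E\,g\big(-(D_T\wedge\Delta-S)^+\big)\Big\}.\tag{2}$$
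If $S$ attains this minimum, then $T$ stages with levels in $[S-D_T\wedge\Delta,\,S]$ have expected total $g$-cost at most $A_T(\Delta)$. The function $A_T(\Delta)$ is continuous in $\Delta$, nondecreasing in both $T$ and $\Delta$, and zero at $\Delta=0$.

Let $\delta_T$ be the smallest median of $D_T$. It tends to infinity with $T$. Whenever $\mathbb P(D_T>\Delta)\le1/2$, we have $\Delta\ge\delta_T$, and so
$$A_T(\Delta)/T\ge\min\{g(\delta_T/2),\tfrac12g(-\delta_T/2)\}\longrightarrow\infty\quad(T\to\infty).\tag{3}$$

*Discounted prices.* For $\theta\ge0$, define
$$p_\theta=\inf\{c(z)/z:z>0,\ c(z)\le\theta\},\qquad c_\theta(z)=\min\{c(z),p_\theta z\}.$$
If the set is empty, take $p_\theta=\infty$ and $c_\theta=c$. Thus $p_\theta$ is the best unit price available with a budget of $\theta$. The function $c_\theta$ is concave and nondecreasing, and
$$c\Big(\sum_iz_i\Big)\le\theta+\sum_ic_\theta(z_i).\tag{4}$$
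To see this, let $Z=\sum_iz_i$ and suppose $c(Z)>\theta$. Then $c(Z)/Z$ is at most $p_\theta$ and at most $c(z_i)/z_i$ for each $z_i>0$, so $c(Z)\le\sum_ic_\theta(z_i)$.

The next lemma, proved in Appendix A, bounds every coupled policy from below by single-location quantities. Each location may be examined on its own time scale.

**Lemma 3.** *Let $n_1,\dots,n_M$ be powers of two, and let $J>\bar J_*$. There are budgets $\theta_n\ge0$, for $n=1,2,4,\dots$, and buffers $\Delta_i^*\in[0,\infty]$ such that*
$$\sum_n\frac{\theta_n}{n}\le16J,\qquad\sum_i\frac{L_i}{n_i}\le56J,$$
*where $\kappa_i=c_{\theta_{n_i}}$ and*
$$L_i=A_{n_i}^i(\Delta_i^*)+\mathbb E\,\kappa_i\big((D_{n_i}^i-\Delta_i^*)^+\big).$$

*The design.* Let $a=2\sqrt\rho$. For each power of two $T$, a location computes
$$B_T=\mathbb Ec(D_T),\qquad\Delta_T=\max\{\Delta\in[0,\infty]:A_T(\Delta)\le B_T/a\},\qquad e_T=\mathbb Ec\big((D_T-\Delta_T)^+\big).$$
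In words, it spends up to a fraction $1/a$ of its stand-alone ordering bill on a buffer. Say that $T$ *passes* if
$$\mathbb P(D_T>\Delta_T)\le1/a\qquad\text{and}\qquad e_T\le hdT/a.\tag{5}$$
The second test is omitted if $c$ is not sector-bounded. Let $T'$ be the smallest power of two that fails. It exists by (3), since $B_T\le TB_1$.

If $T'=1$, set $T=1$ and order up to zero at every stage. We regard these orders as scheduled. Otherwise set $T=T'/2$, let $S$ attain $A_T(\Delta_T)$, and act as follows.

- At stages divisible by $T$, place a *scheduled* order up to $S$.
- At other stages, if $x_k<S-\Delta_T$, place an *emergency* order up to $S-\Delta_T+\delta_T$.

The emergency target is at most $S$, by (5). If $\Delta_T=\infty$ there are no emergencies, and since demand is bounded, a sufficiently low finite reorder point has the same effect.

*Proof of Theorem 2, part 1.* Call the $T$ stages beginning at a multiple of $T$ a *cycle*. Since $d>0$, every cycle after some time of finite mean begins with $y=S$. Stage costs are bounded, so earlier stages do not affect the average. By subadditivity, we may charge each emergency order separately and group the scheduled orders by their period.

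Fix $J>\bar J_*$ and apply Lemma 3 with $n_i=4T_i\ge2T_i'$.

*Step 1: scheduled orders.* We claim that each location satisfies
$$\mathbb E\kappa(D_T)\le\mathbb E\kappa(D_{T'})\le aL.\tag{6}$$
If $\Delta^*>\Delta_{T'}$, then $L\ge A_{T'}(\Delta^*)>B_{T'}/a$, and (6) follows from $\kappa\le c$. Suppose instead that $\Delta^*\le\Delta_{T'}$.

If $T'$ fails the first test, then
$$(D_n-\Delta^*)^+\ge\mathbf 1(D_{T'}>\Delta_{T'})\,(D_{2T'}-D_{T'}).$$
The two factors are independent, so $L\ge\mathbb E\kappa(D_{T'})/a$.

If $T'$ fails the second test, put $p=\min\{p_{\theta_n},h\}$. Then $(p/h)c(z)\le\kappa(z)\le pz$, so
$$L\ge(p/h)e_{T'}\ge pdT'/a\ge\mathbb E\kappa(D_{T'})/a.$$
This proves (6).

A scheduled order is at most the demand of the preceding cycle. Apply (4) with $\theta=\theta_{4T}$ to the group with period $T$. The average cost of all scheduled orders is then at most
$$\sum_T\frac{\theta_{4T}}T+\sum_i\frac{aL_i}{T_i}\le(64+224a)J.\tag{7}$$

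*Step 2: the remaining cost of one cycle.* If $T'=1$, there is no $g$-cost and no emergency. Otherwise the expected $g$-cost of a cycle is at most $A_T(\Delta_T)\le B_T/a$.

A first emergency occurs with probability at most $1/a$ and has size at most $(D_T-\Delta_T)^++\delta_T$. Since $c(\delta_T)\le2B_T$, its expected cost is at most $e_T+2B_T/a$.

Each later emergency in the cycle equals the demand since the preceding one, and occurs only if that demand exceeds $\delta_T$. Given the history at an emergency, another therefore follows with probability at most $1/2$ and contributes expected cost at most $B_T$. The expected number of emergencies is thus at most $2/a$, and the later ones cost at most $2B_T/a$ in total.

The remaining cost per stage is consequently at most
$$(5B_T/a+e_T)/T.\tag{8}$$

*Step 3: summing over locations.* If $\rho=h/l$, then (8) is at most $6hd/a$ by (5). By (1), its sum is at most $6\rho J/a$.

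Suppose $\rho=M$. By (4) and (6), $B_T\le\theta_n+aL$. If $\Delta^*\le\Delta_T$, applying (4) on the event $\{D_T>\Delta_T\}$ gives $e_T\le\theta_n/a+L$. If $\Delta^*>\Delta_T$, then $e_T\le B_T<aA_T(\Delta^*)\le aL$. In either case, (8) is at most
$$\frac{6\theta_n/a+(5+a)L}{T}.$$
Lemma 3 gives $\theta_n/T\le64J$ for each location. The sum is therefore at most $\big(384\rho/a+224(5+a)\big)J$.

Adding (7), we obtain in both cases
$$\bar J_\Gamma\le(1184+448a+384\rho/a)J\le2300\sqrt\rho\,J.$$
Let $J\downarrow\bar J_*$ and add $\sum_ib_i$. ∎

## IV. Linear Holding and Backlog Costs

The square-root lower bound uses a cost that vanishes on a band and rises steeply outside it, like a temperature tolerance. The linear holding/backlog costs of [1, Sec. IV] give a different exponent.

**Theorem 4** (Cube-root law). *For every affine $c$,*
$$\lfloor M^{1/3}\rfloor/7\le R_{\rm L}(c,M)\le802\,M^{1/3}.$$
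*The upper bound is achieved by a local design that produces $(s,S)$ policies with periodic thresholds.*

The design now skips scheduled orders when little stock has been used. If a location still orders often, linearity forces it to incur a substantial cost under any policy that orders much less often.

*Proof.* The lower bound is in Appendix B. For the upper bound, keep the normalization of Section III-B, and let $a$ be the power of two with $M^{1/3}<a\le2M^{1/3}$.

*The design.* Each location computes
$$\Lambda_T=\min_{\Delta\in[0,\infty]}\{A_T(\Delta)+K\,\mathbb P(D_T>\Delta)\}.$$
The minimum is attained by lower semicontinuity. Let $T'$ be the smallest power of two with $\Lambda_{T'}>K/a^2$, which exists by (3). If $T'=1$, take $T=1$ and $S=\Delta=0$. Otherwise take $T=T'/2$, let $\Delta$ attain $\Lambda_T$, and let $S$ attain (2). Put
$$\eta=\min\{\alpha,\beta\},\qquad\omega=\frac K{a^2T},\qquad\varepsilon=\omega/\eta.$$
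Let $\bar S=S+\varepsilon$ if $\alpha\le\beta$, and $\bar S=S$ otherwise. Every order is up to $\bar S$. The reorder point is $\bar S-\varepsilon$ at stages divisible by $T$ and $\bar S-\varepsilon-\Delta$ at other stages. We again call these orders scheduled and emergency orders, and ignore the initial stages before the level falls to $\bar S$.

*The optimal cost.* Fix $J>J_*$ and let $n^*=K/(16J)$. Apply Lemma 3 to the smaller ordering cost $K\mathbf 1(z>0)$. If $n<n^*$, then $\theta_n<K$, so the discounted cost is still $K\mathbf 1(z>0)$. Hence, for any powers of two $n_i$,
$$\sum_{i:\,n_i<n^*}\Lambda_{n_i}^i/n_i\le56J.\tag{9}$$

*Holding, backlog and emergencies.* During a cycle, the level lies in $[\bar S-\varepsilon-D_T\wedge\Delta,\,\bar S]$. The slopes of $g$ lie in $[-\beta,\alpha]$, so the expected $g$-cost of the cycle is at most $A_T(\Delta)+T\omega$.

If $T'=1$, there are no emergencies. Otherwise $q=\mathbb P(D_T>\Delta)\le1/a^2$. Each emergency requires demand exceeding $\Delta$ since the start of the cycle or the preceding emergency. Their expected number is therefore at most $q/(1-q)\le2q$. In both cases, the $g$-cost and the fixed charges of emergencies total at most $3\omega$ per stage.

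If $T'<n^*$, then $\omega\le2\Lambda_{T'}/T'$. Otherwise $\omega\le2K/(a^2n^*)=32J/a^2$. Using (9) and $M\le a^3$,
$$3\sum_i\omega_i\le(336+96a)J.\tag{10}$$

*Scheduled orders.* Consider first the locations with $aT_i\ge n^*$. All their scheduled orders fall on multiples of the smallest of their periods. Together they incur fixed charges of at most $Ka/n^*=16aJ$ per stage.

For any other location, put $n=aT<n^*$ and $\nu=\mathbb E\min\{1,w_0/\varepsilon\}$. The demand between consecutive orders exceeds $\varepsilon$, so the quantities $\min\{1,w_k/\varepsilon\}$ sum to at least one between them. Scheduled orders therefore have frequency at most $\min\{1/T,\nu\}$.

Before translation, $r(x)\ge\eta|x|$, and the triangle inequality gives $g(y)+2b\ge\eta|y|$. Substituting into (2) yields $A_n(\Delta')/n+4b\ge\eta\,\mathbb E[D_n\wedge\Delta']$ for every $\Delta'$. Since $K/n=a\eta\varepsilon$,
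$$\frac{\Lambda_n}n+4b\ge\mathbb E\min\Big\{\eta D_n,\frac Kn\Big\}=\frac Kn\,\mathbb E\min\Big\{1,\frac{D_n}{a\varepsilon}\Big\}.$$
Let $\xi_k=\min\{1,w_k/\varepsilon\}/a$. The last minimum is at least $1-\prod_{k<n}(1-\xi_k)$, whose expectation is
$$1-(1-\nu/a)^n\ge1-e^{-T\nu}\ge\tfrac12\min\{1,T\nu\}.$$
Thus $K\min\{1/T,\nu\}\le2a(\Lambda_n/n+4b)$. By (9) and $\sum_ib_i\le J$, these locations incur scheduled fixed charges of at most $120aJ$ per stage.

It remains to add $\sum_ib_i\le J$ and the variable cost $m\sum_id_i$, which is at most $J$ by (1). With (10), this gives $J_\Gamma\le(338+232a)J\le802M^{1/3}J$. Let $J\downarrow J_*$. ∎

## V. Conclusion

We determined the worst-case cost of designing each location's policy from its own data under a shared concave ordering cost. For affine costs, the ratio is exactly $M$ over finite horizons with time-varying demand. In the long run with i.i.d. demand, it is $\Theta(\sqrt M)$ for convex holding/backlog costs and $\Theta(M^{1/3})$ for linear ones. For concave sector-bounded costs in the same long-run setting, the worst case is $\Theta(\sqrt{\min\{M,h/l\}})$. The sharp constants in the i.i.d. results remain open, as does the order of $R_{\rm I}(c,M)$ for particular costs without a fixed charge, such as $\sqrt z$.

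## Appendix

### A. Lower Bound on the Optimal Cost

We first record a one-stage fact, related to the reorder-point structure found by Porteus [12] for concave costs.

**Lemma 5.** *Let $\gamma,\kappa:[0,\infty)\to[0,\infty)$ be nondecreasing and zero at zero, with $\gamma$ continuous and convex and $\kappa$ concave. There is $\bar x\in[0,\infty]$ such that, for all $x,u\ge0$,*
$$\kappa(u)+\gamma((x-u)^+)\ge\max\{\gamma(x\wedge\bar x),\ \kappa((x-\bar x)^+)\}.$$

*Proof.* Let $\psi(x)$ be the infimum of the left side over $u$, and let $\bar x=\inf\{x:\psi(x)<\gamma(x)\}$. The function $\psi$ is nondecreasing and equals $\gamma$ below $\bar x$. Hence $\psi(x)\ge\gamma(x\wedge\bar x)$.

Now let $x>\bar x$, and choose $x'\in[\bar x,x)$ with $\psi(x')<\gamma(x')$. Then $\kappa(x'-v')<\gamma(x')-\gamma(v')$ for some $v'\in[0,x')$. Put $v=x-u$. If $v\le x'$, then $\kappa(u)\ge\kappa(x-x')$. If $v>x'$, convexity and concavity give $\gamma(v)-\gamma(v')\ge\kappa(v-v')$, so
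$$\kappa(u)+\gamma(v)\ge\kappa(x-v)+\kappa(v-v')\ge\kappa(x-x').$$
Let $x'$ approach $\bar x$, and use the continuity of $\kappa$ on $(0,\infty)$. ∎

*Proof of Lemma 3.* Let $\bar n=\max_in_i$. Choose a policy and a large multiple $N$ of $\bar n$ such that $C+\sum_iH_i\le J$, where
$$C=\frac1N\sum_{k<N+\bar n}\mathbb Ec(Z_k),\qquad H_i=\frac1N\sum_{k<N+\bar n}\mathbb Eg_i(y_k^i).$$

*Step 1: the budgets.* Define
$$f(v)=\frac1N\sum_{k<N+\bar n}\mathbb P(c(Z_k)>v),\qquad\theta_n=\min\Big\{v\ge0:f(v)\le\frac1{8n}\Big\}.$$
Then $\int_0^\infty f=C$. Since $\theta_n>v$ exactly when $1/n<8f(v)$, summing over powers of two gives
$$\sum_{n:\,\theta_n>v}\frac1n\le16f(v).\tag{11}$$
Integrating over $v$ proves $\sum_n\theta_n/n\le16J$.

*Step 2: one location.* Fix $i$ and drop the index. Let $S\ge0$ be the largest number with $g(S)\le4H$. By Markov's inequality,
$$\frac1N\sum_{t<N}\mathbb P(y_t>S)\le\frac14.$$
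(If $H=0$, the left side is zero.) Apply Lemma 5 to $\gamma(x)=ng(-x)$ and $\kappa=c_{\theta_n}$, and set $\Delta^*=S+\bar x$. For $t<N$, let $D=w_t+\dots+w_{t+n-1}$ and
$$X_t=\max\big\{\gamma((D\wedge\Delta^*-S)^+),\ \kappa((D-\Delta^*)^+)\big\}.$$
The variable $X_t$ is bounded and depends only on these $n$ demands of location $i$. With $\mu_i=\mathbb EX_t/n$, we have
$$L_i/n_i\le4H_i+2\mu_i.\tag{12}$$

Over the stages $t<k\le t+n$, define
$$U_t=\sum_ku_k^i,\qquad V_t=\sum_ku_k^i\frac{c(Z_k)}{Z_k},\qquad Y_t=\max_kc(Z_k),$$
omitting terms of $V_t$ with $Z_k=0$. These are the location's total order, its proportional share of the bills, and the largest bill.

By the definition of $p_\theta$, we have $c_\theta(U_t)\le V_t$ whenever $\theta\ge Y_t$. If $Y_t\le\theta_n$, this gives $\kappa(U_t)\le V_t$. In any case, (4) with $\theta=Y_t$ gives $\kappa(U_t)\le c(U_t)\le Y_t+V_t$.

If $y_t\le S$, then $y_{t+n}\le S-D+U_t$, and Lemma 5 with $x=(D-S)^+$ gives $X_t\le\kappa(U_t)+ng(y_{t+n})$. Consequently,
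$$X_t\le X_t\mathbf 1(y_t>S)+V_t+ng(y_{t+n})+(X_t\wedge Y_t)\mathbf 1(Y_t>\theta_n).$$
Take expectations, average over $t<N$, divide by $n_i$, and sum over $i$. Since $X_t$ is independent of $y_t$, and the shares of a bill add up to that bill,
$$\frac34\sum_i\mu_i\le C+\sum_iH_i+Q,\tag{13}$$
where
$$Q=\int_0^\infty\sum_i\frac1{Nn_i}\sum_{t<N}\mathbb P\big(X_t^i>v,\ Y_t^i>\max\{v,\theta_{n_i}\}\big)\,dv.$$

*Step 3: independence.* The term $Q$ measures the needs met by rare, expensive orders. A second-moment estimate shows that such orders cannot be timed to suit many independent locations at once.

Fix $v\ge0$, a nonempty set $I$ of locations, and $\theta$ with $f(\theta)\le1/(8n_i)$ for all $i\in I$. We claim that
$$\sum_{i\in I}\frac1{Nn_i}\sum_{t<N}\mathbb P(X_t^i>v,\ Y_t^i>\theta)\le\frac12\sum_{i\in I}\frac{\mathbb P(X_0^i>v)}{n_i}+2f(\theta).\tag{14}$$

Let $n=\max_{i\in I}n_i$. Split $\{0,\dots,N-1\}$ into consecutive blocks of length $n$, and choose a block $\mathcal B$ uniformly and independently of everything else. Put
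$$\Xi=\sum_{i\in I}\frac1{n_i}\sum_{t\in\mathcal B}\mathbf 1(X_t^i>v).$$
The law of $\Xi$ is the same for every block. Grouping $t$ by its residue modulo $n_i$ writes the $i$th term as an average of $n_i$ sums of independent indicators. The variance of an average is at most the average of the variances, so the variance of this term is at most its mean. Different locations are independent, and hence $\operatorname{Var}\Xi\le\mathbb E\Xi$.

Let $F$ be the event that $c(Z_k)>\theta$ at some stage in $\mathcal B$ or among the next $n$ stages. Then $\mathbb P(F)\le2nf(\theta)\le1/4$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\Xi\mathbf 1_F]\le\mathbb E\Xi\cdot\mathbb P(F)+\sqrt{\mathbb E\Xi\cdot\mathbb P(F)}\le\tfrac12\mathbb E\Xi+\mathbb P(F).$$
The left side of (14) is at most $\mathbb E[\Xi\mathbf 1_F]/n$, which proves the claim.

For each $v$, apply (14) to $\{i:\theta_{n_i}\le v\}$ with $\theta=v$. For each $n$ with $\theta_n>v$, apply it to $\{i:n_i=n\}$ with $\theta=\theta_n$. The nonempty sets among these partition the locations. By (11), the corresponding values of $f(\theta)$ sum to at most
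$$f(v)+\sum_{n:\,\theta_n>v}\frac1{8n}\le3f(v).$$
Integrating gives $Q\le\frac12\sum_i\mu_i+6C$. Then (13) yields $\sum_i\mu_i\le28C+4\sum_iH_i$, and (12) gives
$$\sum_iL_i/n_i\le56C+12\sum_iH_i\le56J.\qquad∎$$

### B. Tightness Examples for Theorems 2 and 4

Both examples use identical *active* locations and *idle* ones. An idle location has no demand, $r(x)=|x|$ and $x_0=0$. In the problem $P_{\rm all}$, locations $1,\dots,n$ are active. In $P_i$, for $i\le n$, only location $i$ is active.

Fix a local design with worst-case ratio $R$. The trajectory of location $i$ has the same law in $P_i$ and $P_{\rm all}$. Let $C_i$ and $C_{\rm all}$ be the design's expected average costs over the first $N$ stages of these problems. Since $c$ is nondecreasing, orders by idle locations cannot reduce them.

*Proof of Theorem 2, part 2.* Let $j=\lfloor\sqrt\rho\rfloor$ and $n=j^2\le M$. We may assume $j\ge3$, since $R\ge1$.

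There is $z_0>0$ with $c(j^2z_0)\le2c(z_0)$. If $c$ has a fixed charge, take $z_0$ small. If $c(z)=\min\{hz,h+lz\}$, take $z_0=1$. Measuring quantities in units of $z_0$ and costs in units of $c(z_0)$, we have
$$\min\{z,1\}\le c(z)\le2\max\{1,z/j^2\}.$$

An active location has demand $1/j$ at each stage, plus a *jump* of size $j$ with probability $1/j^2$. It starts at $j+1$ and has
$$r(x)=j^2\operatorname{dist}(x+1/j,\,[-j,j+1]).$$
Then $G(y)=\mathbb Er(y-w)$ vanishes on $[0,j+1]$ and is at least $\operatorname{dist}(y,[0,j+1])$.

In $P_i$, use $(s,S)=(0,j+1)$. Every order has unit price at most $2/j$, and mean demand is $2/j$. Thus $J_*(P_i)\le4/j^2$.

In $P_{\rm all}$, use the same policy and also raise all active locations to $j+1$ every $j$ stages. The joint order has mean size at most $2j^2$, so its expected cost is at most $6$. Any other order requires two jumps since that location was last at $j+1$. It has size at most $2j+2\le j^2$ and so costs at most $2$. The expected number of these orders in $j$ stages is at most $j^2\binom j2j^{-4}\le1/2$. Thus $J_*(P_{\rm all})\le7/j$.

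Under the local design, call an active location *exposed* at stage $k$ if $y_k^i\le j-1$. Let $\phi_i$ be the expected fraction of the first $N$ stages at which location $i$ is exposed, and let $\bar\phi=\frac1n\sum_i\phi_i$.

If an exposed location has a jump, its next state is at most $-1$. If it then orders $u$, that stage costs at least $c(u)+(1-u)^+\ge1$ in conditional expectation. Given $e\le j^2$ exposed locations, at least one has a jump with probability $1-(1-j^{-2})^e\ge e/(2j^2)$. Hence, as $N\to\infty$,
$$\bar\phi\le2C_{\rm all}+o(1).\tag{15}$$

Avoiding exposure is costly for a location that is alone. Track the projection of its level onto $[j-2,j+2]$. Demand never raises this projection, and lowers it by at least $1/j$ when $y_k^i\in(j-1,j+2]$. An order $u$ raises it by at most $\min\{u,4\}\le4c(u)$. Finally, $G(y_k^i)\ge1$ when $y_k^i>j+2$. Summing over stages gives
$$1-\phi_i\le4jC_i+o(1).\tag{16}$$

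Average (16) over $i$, add (15), and take the limit superior. We obtain
$$1\le R\Big(4j\cdot\frac4{j^2}+2\cdot\frac7j\Big)=\frac{30R}j.\qquad∎$$

*Proof of the lower bound in Theorem 4.* Let $j=\lfloor M^{1/3}\rfloor$ and $n=j^3$. Choose units in which $K=1$ and $m\le1/M$. An active location has unit demand, $r(x)=|x|/j^2$ and $x_0=0$.

Ordering $j$ units every $j$ stages shows that $J_*(P_i)\le1/j+m+1/(2j)\le3/j$. Ordering one unit at every active location and stage shows that $J_*(P_{\rm all})\le2$.

Let $\phi_i$ now be the expected fraction of the first $N$ stages at which location $i$ does not order, and let $\bar\phi$ be the average of the $\phi_i$. Then $1-\phi_i\le C_i$. At a stage without an order, $|x_k^i|+|x_{k+1}^i|\ge1$. Hence $C_{\rm all}\ge n\bar\phi/(2j^2)=j\bar\phi/2$. Combining these inequalities as before,
$$1\le R\Big(\frac3j+\frac2j\cdot2\Big)=\frac{7R}j.\qquad∎$$
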